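\documentclass{article}
\usepackage{mathrsfs}
\usepackage{amsmath}
\usepackage{amssymb,amsfonts}
\newcommand{\Pb}{\mathscr{P}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Concentration of Community Detecting Functions on Networks with Independent Links: A Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Lim bounded the fluctuations of the optimal value of a community detecting function by martingale inequalities. We give a short proof of their three general inequalities (for arbitrary, $K$-bound and perturbed networks) with the same or better constants. We assume, as their proofs do, that the links are independent and that one edge changes the Hamiltonian by at most $c/N$. The proof treats the link probabilities as variables: one explicit function is convex in each of them and vanishes when the network is deterministic. It needs neither martingales nor Hoeffding's lemma. A supplementary section shows that the $K$-bound inequality can fail for dependent links obtained by conditioning on the degrees, and recovers it when the cutoff is large enough.
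\end{abstract}

\setlength{\parskip}{2ex}

\section{Introduction}
Many methods for dividing a network into communities minimize a spin Hamiltonian whose couplings are read off from the network. On a random network the minimum is a random variable, and its ensemble average is informative only if a typical sample stays close to it.

Zhang and Lim \cite{ZL} gave three general inequalities of this kind. Their main result, Theorem 1 of \cite{ZL}, bounds the fluctuation of the minimum on a network with independent links, when a single edge has a bounded effect. Their Theorem 3 improves the bound for networks of bounded degree, and their Theorem 4 treats random perturbations of a fixed network. They use an edge exposure martingale, a node exposure martingale, Azuma's inequality and a variance form of Azuma's inequality.

We derive all three, for independent links and under the one-edge condition (\ref{lip}) below, from one computation. Instead of uncovering the network, we vary the ensemble. A moment generating function $Z$ is affine in each link probability, so $(\log Z)''=-(Z'/Z)^2$, and the one-edge condition bounds $Z'/Z$. After a variance term is subtracted, the logarithm of the centered moment generating function is therefore convex in each link probability. Its maximum is attained at a deterministic network, where it equals zero.

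Sections 3 and 4 contain the complete proofs. Section 5 is a supplement on ensembles with a degree cutoff, whose links are dependent, and nothing before it relies on it.

\section{Background}
The martingale method rests on the inequalities of Hoeffding \cite{Hoeffding} and Azuma \cite{Azuma}. Shamir and Spencer \cite{SS} brought it to random graphs, and Rhee and Talagrand \cite{RT} to optimization problems. McDiarmid \cite{McD} formulated it as the bounded differences inequality.

The shortest earlier route to Theorem 1 that we know is the standard proof of McDiarmid's inequality. One proves Hoeffding's lemma for a single variable, checks that averaging out variables preserves the bounded differences, and iterates the lemma under conditional expectations. For the perturbation theorem the argument must be run again with a Bernstein-type estimate in place of Hoeffding's lemma. The result is stated by Warnke \cite[Corollary 6]{Warnke}, who also discusses its predecessors. The entropy and transportation proofs \cite{BLM} likewise combine a one-variable inequality with a tensorization theorem.

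The tail bound in our Lemma 1 is not new: Warnke's corollary has $V+\tau/3$ where we have $V+\tau$. What we contribute is the proof, which we have not seen elsewhere. The one-variable estimate becomes the remark that two numbers differ by a bounded factor. Tensorization becomes the fact that a separately convex function on a cube is largest at a corner. One run of the argument serves for all three theorems.

Optimizing over success probabilities goes back to Hoeffding's work on sums \cite{Hoeffding56}. Moving probabilities to $0$ or $1$ along convex directions is the idea of pipage rounding \cite{AS}. The closest use of it known to us is by Harvey and Olver \cite{HO}, who use concavity of moment generating functions to transfer known tail bounds from independent to dependent rounding. Here convexity produces the independent bound itself. The coupling in Section 5 is due to Chen and Gu \cite{CG}.

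\section{General Model}
Let $G$ be a random network on $N$ nodes in which each pair $e$ is linked independently with probability $p_e$. The ensemble $\Omega$ consists of the networks of positive probability, and $\av{\cdot}$ denotes the ensemble average. The networks in \cite{ZL} are connected, which we do not need. For a nonempty set $S\subseteq\{-1,1\}^N$ of spin configurations, put
\begin{equation}
h_G(\vec s)=-\frac1N\sum_{i,j}F_{ij}(G)s_is_j,\qquad H(G)=\min_{\vec s\in S}h_G(\vec s).
\end{equation}
We assume that there is a constant $c>0$ such that, whenever $G,G'\in\Omega$ differ by one edge,
\begin{equation}\label{lip}
\Big|\sum_{i,j}\big(F_{ij}(G)-F_{ij}(G')\big)s_is_j\Big|\le c\qquad\text{for all }\vec s\in S.
\end{equation}

In \cite{ZL} the hypothesis is written as $|F_{ij}(G)-F_{ij}(G')|\le c$, and the proof lets only the term of the altered pair change. Condition (\ref{lip}) contains that case. The statement would be false if every entry could move by $c$. Indeed, let every $F_{ij}(G)$ be $c$ times the number of edges, let $S=\{-1,1\}^N$, and let $G$ be a fixed spanning path whose ends are joined with probability $1/2$. Then $|H-\av H|=cN/2$ always.

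{\bf Theorem 1} (\cite[Theorem 1]{ZL}) \emph{If the links are independent and (\ref{lip}) holds, then for every $t>0$,}
\begin{equation}\label{main}
\Pb(|H-\av H|>t)\le 2\exp\Big(-\frac{t^2}{c^2}\Big).
\end{equation}

The proof uses one lemma. Call a function on $\{0,1\}^M$ \emph{Lipschitz} if changing one coordinate changes its value by at most $1$.

{\bf Lemma 1} \emph{Let $f$ be a Lipschitz function of independent $0$--$1$ variables $A_1,\dots,A_M$ with means $p_1,\dots,p_M$, and let $V=\sum_e p_e(1-p_e)$. For all $\mu,\tau>0$,}
\begin{equation}\label{mgf}
\big\langle(1+\mu)^{f-\av f}\big\rangle\le \exp(\mu^2V/2),
\end{equation}
\begin{equation}\label{tail}
\Pb(|f-\av f|>\tau)\le2\exp\Big(-\frac{\tau^2}{2(V+\tau)}\Big).
\end{equation}

{\bf Proof of Lemma 1:} Put $Z=\av{(1+\mu)^f}$, and regard
\[
\Phi=\log Z-\av f\log(1+\mu)-\mu^2V/2
\]
as a function of $p\in[0,1]^M$. As functions of a single $p_e$, both $\av f$ and $Z=(1-p_e)Z_0+p_eZ_1$ are affine. Since $f$ is Lipschitz, $Z_0$ and $Z_1$ are within a factor $1+\mu$ of each other, so $|Z_1-Z_0|\le\mu\min(Z_0,Z_1)\le\mu Z$. Hence
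\[
\frac{\partial^2\Phi}{\partial p_e^2}=\mu^2-\Big(\frac{Z_1-Z_0}{Z}\Big)^2\ge0 .
\]
Being convex in each variable, $\Phi$ attains its maximum at a corner of the cube. At a corner nothing is random and $\Phi=0$. This proves (\ref{mgf}).

By Markov's inequality and $\log(1+\mu)\ge\mu-\mu^2/2$,
\[
\Pb(f-\av f>\tau)\le\exp\big(\mu^2(V+\tau)/2-\mu\tau\big).
\]
Take $\mu=\tau/(V+\tau)$, and do the same for $-f$. \hfill$\Box$

{\bf Proof of Theorem 1:} Let $M$ be the number of pairs with $0<p_e<1$, and identify $\Omega$ with $\{0,1\}^M$. If two functions on $S$ differ everywhere by at most $c/N$, so do their minima. Thus $f=NH/c$ is Lipschitz by (\ref{lip}), and (\ref{tail}) applies with $\tau=Nt/c$. For every $x\in\{0,1\}^M$,
\[
|f(x)-\av f|\le\sum_e\Pb(A_e\ne x_e)\le\sum_e\max(p_e,1-p_e)\le M-V,
\]
because $\max(p,1-p)\le1-p(1-p)$. So the event in (\ref{tail}) is empty unless $V+\tau<M$. For $M\geq1$ this gives
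\begin{equation}\label{count}
\Pb(|H-\av H|>t)\le2\exp\Big(-\frac{N^2t^2}{2Mc^2}\Big),
\end{equation}
and for $M=0$ the probability is zero. Since $2M\le N^2$, the theorem follows. \hfill$\Box$

{\bf Remark:} If $F_{ij}$ and $F_{ji}$ both move by $c$ when the pair $ij$ is altered, then (\ref{lip}) holds with $2c$. The proof in \cite{ZL} counts the pair once. The bound (\ref{main}) is true even with the double count, but this takes McDiarmid's constant, and so the classical computation behind Hoeffding's lemma. For completeness, write $1+\mu=e^\theta$ and $Z_1=e^xZ_0$ with $|x|\le\theta$. As a function of $p_e$, the quantity $\Psi=\log Z-\theta\av f$ exceeds its chord by
\[
g(x)=\log(1-p_e+p_ee^x)-p_ex\le\theta^2/8,
\]
since $g(0)=g'(0)=0$ and $g''\le1/4$. Moving each $p_e$ in turn to the better endpoint gives $\Psi\le M\theta^2/8$. Markov's inequality with $\theta=4\tau/M$ gives the bound $2\exp(-2\tau^2/M)$, and $\tau=Nt/(2c)$ gives (\ref{main}).

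\section{K-bound networks}
A network is \emph{$K$-bound} if all its degrees are at most $K$. An ensemble is $K$-bound if all its networks are.

{\bf Theorem 2} (\cite[Theorem 3]{ZL}, with a better constant) \emph{If the links are independent, $\Omega$ is $K$-bound and (\ref{lip}) holds, then for every $t>0$,}
\begin{equation}\label{kb}
\Pb(|H-\av H|>t)\le2\exp\Big(-\frac{Nt^2}{Kc^2}\Big)\le2\exp\Big(-\frac{Nt^2}{8K^2c^2}\Big).
\end{equation}

{\bf Proof of Theorem 2:} By independence, the network containing every pair with $p_e>0$ belongs to $\Omega$. It is $K$-bound, so $2M\le NK$. Substitute this in (\ref{count}). \hfill$\Box$

{\bf Remark:} A bound on the expected degree is enough for concentration. If the links are independent and the expected average degree is $\bar d$, then $V\le N\bar d/2$. Under (\ref{lip}), inequality (\ref{tail}) then gives
\[
\Pb(|H-\av H|>t)\le2\exp\Big(-\frac{Nt^2}{\bar dc^2+2ct}\Big).
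\]
For example, graph bipartitioning ($F$ is the adjacency matrix and $c=2$) has fluctuations $O(N^{-1/2})$ on Erd\H{o}s--R\'enyi (ER) and Chung--Lu networks with bounded $\bar d$. No cutoff on the degrees is needed.

Now fix a $K$-bound network $G_0$ with $m$ edges. Independently, delete each edge with probability $p_0$ and insert each missing edge with probability $p_1$, where $p_0m=p_1\big(\binom N2-m\big)$. The resulting network need not be $K$-bound. We take $K\ge2$, which is automatic when $G_0$ is connected and $N\ge3$.

{\bf Theorem 3} (\cite[Theorem 4]{ZL}, with better constants) \emph{If (\ref{lip}) holds on this perturbed ensemble, then for every $t>0$,}
\begin{align*}
\Pb(|H-\av H|>t)&\le2\exp\Big(-\frac{Nt^2}{2(Kp_0c^2+ct)}\Big)\\
&\le2\exp\Big(-\frac{Nt^2}{4[c^2(2K^2p_0^2+Kp_0)+Kct/3]}\Big).
\end{align*}

{\bf Proof of Theorem 3:} Here $V\le p_0m+p_1\big(\binom N2-m\big)=2p_0m\le NKp_0$. Substitute this in (\ref{tail}), with $f=NH/c$ and $\tau=Nt/c$. The second inequality holds because $2\le4K/3$. \hfill$\Box$

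\section{Networks with a degree cutoff}
The applications in \cite{ZL} also use ensembles obtained by conditioning independent links on all degrees being at most $K$. As noted there, conditioning can destroy independence. Such ensembles are therefore outside the hypothesis of Theorem 2, and its conclusion can fail for them.

To see this, let $N\ge6$ be even and take two edge-disjoint Hamilton cycles. Link the pairs of the first with probability $1$, those of the second with probability $1-\varepsilon$, and no others. Condition on degrees at most $K=3$. As $\varepsilon\to0$, the random edges form either of the two perfect matchings of the second cycle with probability tending to $1/2$. For $i<j$ let $F_{ij}=c$ if $ij$ is present and lies in the first of these matchings, and let all other entries vanish. With $S=\{-1,1\}^N$, the two matchings give $H=-c/2$ and $H=0$. Hence $\Pb(|H-\av H|>c/5)\to1$ as $\varepsilon\to0$, which violates both bounds in (\ref{kb}) for large $N$.

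Some restriction on the link probabilities is thus necessary. Suppose that all $p_e<1$. For a set $E$ of pairs and a node $v$, put $\rho_v(E)=\prod_{e\in E,\,v\in e}(1-p_e)$. Let $\rho$ be the smallest probability that a node is isolated, and let $\bar d$ be the expected average degree, both before conditioning. Then $\rho_v(E)\ge\rho>0$.

{\bf Theorem 4} \emph{Condition independent links with all $p_e<1$ on all degrees being at most $K$, and assume (\ref{lip}) on the resulting ensemble. For every $t>0$,}
\[
\Pb(|H-\av H|>t)\le2\exp\Big(-\frac{\rho^2Nt^2}{4(\bar dc^2+\rho ct)}\Big).
\]
\emph{If $\rho K\ge\max(1,\sqrt{\bar d})$, this probability is also at most $2\exp(-Nt^2/(8K^2c^2))$.}

For a vector $b$ of nonnegative integers, let $\av\cdot_{E,b}$ be the average over independent links on $E$, conditioned on $d_v\le b_v$ for every node $v$, where $d_v$ is the degree. Write $1_v$ for the unit vector at $v$. The following lemma is a version of \cite[Proposition 17]{CG}, and the proof is their coupling written as an induction.

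{\bf Lemma 2} \emph{For every Lipschitz function $f$ of the links in $E$,}
\[
|\av f_{E,b+1_v}-\av f_{E,b}|\le(1-\rho_v(E))/\rho .
\]

{\bf Proof of Lemma 2:} We use induction on $|E|$. If no pair of $E$ contains $v$, both sides vanish. Otherwise, note that conditioning on $d_v\le b_v$ cannot raise the mean of $d_v$. So some $e=uv\in E$ has link probabilities $r$ under $b$ and $r'$ under $b+1_v$ with $r\le r'$. Also $r'\le p_e$, since given the other links, $e$ is present with probability $p_e$ or $0$.

Put $\delta=r'-r$ and $E'=E\setminus\{e\}$, and let $f^e$ be $f$ with $e$ set to be present. The difference to be bounded equals
\begin{align*}
&r\big(\av{f^e}_{E',b-1_u}-\av{f^e}_{E',b-1_u-1_v}\big)+(1-r')\big(\av f_{E',b+1_v}-\av f_{E',b}\big)\\
&\qquad+\delta\big(\av{f^e}_{E',b-1_u}-\av f_{E',b}\big),
\end{align*}
where terms of weight zero are omitted. By induction, the first two brackets are at most $(1-\rho_v(E'))/\rho$ in absolute value, and the third is at most $1+(1-\rho)/\rho=1/\rho$. The total is at most $(1-(1-\delta)\rho_v(E'))/\rho$. Finally, $(1-\delta)\rho_v(E')\ge\rho_v(E)$ because $\delta\le p_e$. \hfill$\Box$

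{\bf Proof of Theorem 4:} Put $L=2/\rho$. We claim that for every Lipschitz $f$ and all $E$, $b$ and $\mu>0$,
\begin{equation}\label{cut}
\big\langle(1+\mu)^{(f-\av f_{E,b})/L}\big\rangle_{E,b}\le\exp\Big(\frac{\mu^2}2\sum_{e\in E}p_e\Big).
\end{equation}
This is clear for empty $E$. Otherwise fix $e=uv\in E$, put $E'=E\setminus\{e\}$, and let $g$ be the conditional mean of $f$ given the link variable $A_e$. Its possible values are $\av f_{E',b}$ and, if $e$ can be present, $\av{f^e}_{E',b-1_u-1_v}$. By two applications of Lemma 2 they differ by at most $1+2(1-\rho)/\rho\le L$. Apply the induction hypothesis to $f-g$ given $A_e$. Then apply (\ref{mgf}) to $g/L$, a Lipschitz function of the single variable $A_e$, whose variance is at most $p_e$. This proves (\ref{cut}).

Now take $f=NH/c$. Any two networks of the ensemble are joined inside it by single-edge changes through their intersection, so $|f(G)-f(G')|\le|G\triangle G'|$. Hence $\min_{G'\in\Omega}(f(G')+|G\triangle G'|)$ extends $f$ to a Lipschitz function of all networks $G$. Apply (\ref{cut}) to $\pm f$. The Markov step of Lemma 1, with $N\bar d/2$ in place of $V$ and $\tau=Nt/(cL)$, gives the first bound.

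Two $K$-bound networks differ in at most $NK$ edges, so for the second bound we may assume $t<Kc$. Then $4(\bar dc^2+\rho ct)/\rho^2\le8K^2c^2$ by the hypothesis on $K$. \hfill$\Box$

{\bf Remark:} For ER networks with $Np=\lambda$ fixed, $\rho\to e^{-\lambda}$. Theorem 4 gives fluctuations $O(N^{-1/2})$ for every cutoff $K$, and gives the constant of \cite{ZL} once $K$ is large in terms of $\lambda$. We do not obtain that constant for every $K>\lambda$, nor the constants of Theorem 3 after a cutoff.

\section{Conclusion}
For independent links under the one-edge condition (\ref{lip}), the three general inequalities of \cite{ZL} follow from the sign of one second derivative in the link probabilities. They correspond to the estimates $2M\le N^2$, $2M\le NK$ and $V\le NKp_0$. After conditioning on a degree cutoff, the $K$-bound inequality is false in general, and Theorem 4 gives a condition under which it holds. We have not revisited the estimates in \cite{ZL} that are specific to modularity and to the $q$-Potts functional.

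\begin{thebibliography}{99}
\bibitem{AS} A. A. Ageev and M. I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, \emph{J. Comb. Optim.} 8 (2004), 307--328.
\bibitem{Azuma} K. Azuma, Weighted sums of certain dependent random variables, \emph{T\^ohoku Math. J.} 19 (1967), 357--367.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CG} Z. Chen and Y. Gu, Fast sampling of $b$-matchings and $b$-edge covers, arXiv:2304.14289.
\bibitem{HO} N. J. A. Harvey and N. Olver, Pipage rounding, pessimistic estimators and matrix concentration, \emph{Proc. SODA} (2014), 926--945; arXiv:1307.2274.
\bibitem{Hoeffding56} W. Hoeffding, On the distribution of the number of successes in independent trials, \emph{Ann. Math. Statist.} 27 (1956), 713--721.
\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
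\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics 1989}, Cambridge University Press, 148--188.
\bibitem{RT} W. T. Rhee and M. Talagrand, Martingale inequalities and NP-complete problems, \emph{Math. Oper. Res.} 12 (1987), 177--181.
\bibitem{SS} E. Shamir and J. Spencer, Sharp concentration of the chromatic number on random graphs $G_{n,p}$, \emph{Combinatorica} 7 (1987), 121--129.
\bibitem{Warnke} L. Warnke, On the method of typical bounded differences, arXiv:1212.5796.
\bibitem{ZL} W. Zhang and C. C. Lim, The concentration and stability of the community detecting functions on random networks, arXiv:1203.5974.
\end{thebibliography}

\end{document}
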